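# Minimax Strategies and Optimality Certificates for Convex Function Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expensive function, known to belong to a given function set, is to be maximized with a guaranteed optimality gap. A set of evaluation points is an *ε-certificate* if the values observed on it reduce the maximum loss to at most ε. We show that if the function set is convex, then the mere existence of short certificates yields a strategy for finding them.

Consider a compact convex set of functions on $[0,1]^n$ that are $c$-Lipschitz in the maximum norm, and suppose that each member has an ε-certificate of at most $m$ points. For $0<\delta\le c$, a greedy randomized minimax strategy finds an $(\varepsilon+\delta)$-certificate with at most $84(nmc/\delta)^{n/(n+1)}$ evaluations on average. For $\varepsilon=0$ this is optimal up to an absolute constant, jointly in all parameters, whenever $m\ge4$ and $48nm\le(c/(48\delta))^n$. Randomization is necessary: at a fixed accuracy, every deterministic strategy may need $2^n$ evaluations although $m=4$.

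If the domain $\Omega$ is finite and there are exact certificates that depend on the maximizer only, then a deterministic strategy finds the exact optimum with $O(m^2\log|\Omega|)$ evaluations. All bounds count exact function evaluations and disregard other computations.

**Keywords:** global optimization, minimax optimization, optimality certificates, randomized algorithms, information-based complexity

## 1 Introduction

We study the problem

$$f^*=\max_{\mathbf x\in\Omega}f(\mathbf x),\tag{1}$$

where each value of $f$ is expensive to obtain and the prior knowledge is that $f$ belongs to a function set $\mathcal F$. Jakobsson, Lindroth and Strömberg [11] measure progress on (1) by the *maximum loss*, the largest optimality gap compatible with the data. They propose to choose one or several new points by a one-step minimax rule, as an alternative to the maximum gain rule, which maximizes the upper envelope. Their analysis concerns the Lipschitz space. They leave open how a greedy rule compares with the best long-term strategy, and how the principle should work for other function sets.

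The function sets of [11] are balls of a Banach space cut by interpolation conditions. They are convex, but in general not symmetric. The same is true of sets defined by concavity, monotonicity, submodularity or a mixture representation. Convexity here refers to the set, whose members may be multi-modal.

A strategy that guarantees the gap $\varepsilon$ must end with data that prove this gap. Its worst-case cost is therefore at least $N_{\rm cert}(\varepsilon)$, the number of points that suffice for every $f\in\mathcal F$ when they are chosen with full knowledge of $f$. For a general function set this bound says little, since a hidden peak can be easy to verify and hard to find.

Our main result is that convexity closes most of this gap. Let $N_{\rm ran}$ be the least worst-case expected cost of a randomized strategy whose guarantee is always valid. For compact convex sets of functions on $[0,1]^n$ that are $c$-Lipschitz in the maximum norm, and for $0<\delta\le c$, we prove that

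$$N_{\rm cert}(\varepsilon+\delta)\le N_{\rm ran}(\varepsilon+\delta)\le84\left(\frac{nc}{\delta}\,N_{\rm cert}(\varepsilon)\right)^{n/(n+1)}.\tag{2}$$

Hence such a set can be optimized with a number of evaluations polynomial in $n$ and $c/\varepsilon$ exactly when it has certificates of polynomial size. The upper bound is attained by a greedy minimax rule. It differs from the rule of [11] in that the new points are random and are judged by the size of the region that they leave uncertified.

The worst-case theory of (1) is well developed for *symmetric* convex sets. There, optimization is essentially as hard as uniform approximation [15, 19]. See Sukharev [18] for the Lipschitz case and for one-step optimal methods, and Krieg [12] for a polynomial bound on the gain from randomization. Without symmetry, optimization can be far easier than approximation, as concave functions show. The general results for nonsymmetric convex sets in [13, 16] concern linear problems. To our knowledge, no comparison such as (2) was known for optimization over general convex sets.

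For the full Lipschitz class, the cost of a strategy has been compared with the shortest certificate of each individual function in [9, 3, 21]. The factors obtained are exponential in $n$. Our comparison is between worst cases over $\mathcal F$.

Certificates also control the query complexity of total Boolean functions [4]. For finite function classes there are related bounds that contain the factor $\log|\mathcal F|$ [10, 2]. The corresponding entropy can be exponential in $n$ here, whereas (2) pays only for the size of the domain. The closest idea known to us is due to Foster et al. [7], who solve a minimax problem in each round and pay for the number of decisions when the set of observation *distributions* is convex. That assumption fails for exact evaluations. Our argument rests instead on the concavity of the upper envelope as a function of the data.

The article is organized as follows. Section 2 defines certificates and the mixed minimax strategy. Section 3 gives the basic argument on an arbitrary compact domain, and Section 4 proves (2). In Section 5 we show that the upper bound has the right order and that deterministic strategies cannot attain it. Section 6 treats finite domains on which the certificate depends on the maximizer only; there, neither randomization nor a loss of accuracy is needed. Section 7 contains conclusions and open questions.

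## 2 Problem formulation

We first define the quantities to be compared and then describe the strategy.

### 2.1 Maximum loss and certificates

Let $\Omega$ be a compact metric space. Unless otherwise stated, $\mathcal F$ is a non-empty convex set of continuous functions on $\Omega$, compact in the supremum norm. For $s\in\mathcal F$ and a finite evaluation set $E\subseteq\Omega$, let

$$\mathcal F(s,E)=\{s'\in\mathcal F:s'=s\text{ on }E\}.$$

**DEFINITION 2.1** *For $E\neq\emptyset$, the* local loss *at $\mathbf x\in\Omega$ is*

$$\lambda(\mathbf x;s,E)=\sup_{s'\in\mathcal F(s,E)}s'(\mathbf x)-\max_Es.$$

*The set $E$ is an* ε-certificate *for $s$ if $\lambda(\mathbf x;s,E)\le\varepsilon$ for all $\mathbf x\in\Omega$.*

The maximum of $\lambda$ over $\mathbf x$ is the maximum loss $\mathcal{ML}(\mathcal F(s,E),\Omega,E)$ of [11].

A *strategy* knows $\mathcal F$ and chooses each new point from the earlier data. A randomized strategy may also use a random seed. The *cost* of a strategy on $f$ is the number of evaluations made until the evaluation set is an ε-certificate for $f$. Thus randomness affects the cost but never the validity of the result.

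**DEFINITION 2.2** *We write $N_{\rm cert}(\mathcal F,\varepsilon)$ for the least $m$ such that every $s\in\mathcal F$ has an ε-certificate of at most $m$ points. We write $N_{\rm ran}(\mathcal F,\varepsilon)$ for the infimum, over randomized strategies, of the worst-case expected cost on $\mathcal F$. The corresponding quantity for deterministic strategies is $N_{\rm det}(\mathcal F,\varepsilon)$.*

Clearly $N_{\rm cert}\le N_{\rm ran}\le N_{\rm det}$. Put $d_{\mathcal F}(\mathbf x,\mathbf x')=\max_{s\in\mathcal F}|s(\mathbf x)-s(\mathbf x')|$.

**PROPOSITION 2.3** *The local loss satisfies the following.*

1. *It does not increase when $E$ is enlarged.*
2. $\lambda(\mathbf x;s,E)\ge s(\mathbf x)-\max_\Omega s$.
3. $|\lambda(\mathbf x;s,E)-\lambda(\mathbf x';s,E)|\le d_{\mathcal F}(\mathbf x,\mathbf x')$.
4. *The function $s\mapsto\lambda(\mathbf x;s,E)$ is concave and upper semicontinuous on $\mathcal F$.*

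**Proof** The first three items follow from the definition. If $s_i'\in\mathcal F(s_i,E)$ for $i=1,2$ and $t\in[0,1]$, then

$$ts_1'+(1-t)s_2'\in\mathcal F(ts_1+(1-t)s_2,E).$$

Hence the supremum in Definition 2.1 is concave in $s$. If $s_i\to s$ and $s_i'\in\mathcal F(s_i,E)$, then every subsequence of $(s_i')$ has a limit point, and this point lies in $\mathcal F(s,E)$. Hence the supremum is upper semicontinuous. Finally, $s\mapsto-\max_Es$ is concave and continuous. ∎

### 2.2 The mixed minimax strategy

Fix a finite reference set $G\subseteq\Omega$ and a threshold $\tau\ge0$. The set of *active* points is

$$A(s,E)=\{\mathbf x\in G:\lambda(\mathbf x;s,E)>\tau\},\qquad A(s,\emptyset)=G.$$

It depends on $s$ only through the data, and it shrinks when $E$ grows.

**DEFINITION 2.4 (Mixed minimax round)** *Let $Z$ assign a non-negative size to each subset of $G$, and let $m\ge1$. Given the values of $f$ on $E$, consider the problem*

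$$\inf_\mu\ \sup_{s\in\mathcal F(f,E)}\ \mathbb E_{B\sim\mu}\,Z\big(A(s,E\cup B)\big),\tag{3}$$

*where $\mu$ ranges over the finitely supported distributions on non-empty sets of at most $m$ points. A* round *solves* (3)*, draws a batch $B$ from $\mu$, and evaluates $f$ on $B$.*

The infimum need not be attained. Whenever (3) is used, we exhibit a distribution that satisfies an explicit bound, and any distribution satisfying that bound is accepted as a solution.

## 3 From certificates to strategies

The certificate of a function may depend on that function in an arbitrary way. The following lemma removes this dependence, at the price of averaging over the domain. It is an instance of Fan's minimax theorem [6], and we include the proof.

**LEMMA 3.1** *Let $N_{\rm cert}(\mathcal F,\varepsilon)\le m$, let $w$ be a probability vector on a finite subset of $\Omega$, and let $\eta>0$. There is a finitely supported distribution $\mu$ on batches of at most $m$ points such that*

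$$\mathbb E_{B\sim\mu}\sum_{\mathbf x}w_{\mathbf x}\lambda(\mathbf x;s,B)\le\varepsilon+\eta\qquad\text{for all }s\in\mathcal F.$$

**Proof** Put $\varphi_B(s)=\sum_{\mathbf x}w_{\mathbf x}\lambda(\mathbf x;s,B)-\varepsilon-\eta$. By Proposition 2.3, $\varphi_B$ is concave and the set $\{\varphi_B<0\}$ is open in $\mathcal F$. These sets, with $|B|\le m$, cover $\mathcal F$, since each function has a certificate. Choose a finite subcover, given by $B_1,\dots,B_r$. The set

$$\{u\in\mathbb R^r:\text{ some }s\in\mathcal F\text{ has }u_i\le\varphi_{B_i}(s)\text{ for all }i\}$$

is convex and disjoint from the open positive orthant. Separating the two sets gives a probability vector $\mu$ with $\sum_i\mu_i\varphi_{B_i}(s)\le0$ for all $s\in\mathcal F$. ∎

We also need a standard estimate for the number of rounds.

**LEMMA 3.2** *Let $Z_0,Z_1,\dots$ be a non-negative adapted process and $T$ a stopping time. Let $a>0$, $\Lambda\ge1$ and $0<\gamma\le1$. Suppose that $Z_0\le\Lambda a$, and that on the event $\{T>t\}$ we have $Z_t\ge a$ and $\mathbb E[Z_{t+1}\mid\text{past}]\le(1-\gamma)Z_t$. Then $\mathbb ET\le(\ln\Lambda+2)/\gamma$.*

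**Proof** By induction, $\mathbb E[Z_t\mathbf 1_{\{T>t\}}]\le(1-\gamma)^t\Lambda a$. Thus $\mathbb P(T>t)\le\min\{1,\Lambda(1-\gamma)^t\}$. Summing over $t\ge0$ gives $\mathbb ET\le\lceil\gamma^{-1}\ln\Lambda\rceil+\gamma^{-1}$. ∎

These lemmas already give a result for every compact convex function set.

**THEOREM 3.3** *Let $\Delta$ be the diameter of $\Omega$ with respect to $d_{\mathcal F}$. Let $\varepsilon\ge0$ and $\delta>0$ satisfy $\varepsilon+\delta\le\Delta$, and let $G$ be a finite $\delta/2$-net of $\Omega$ for $d_{\mathcal F}$. Then*

$$N_{\rm ran}(\mathcal F,\varepsilon+\delta)\le\frac{8\Delta}{\delta}\,(\ln|G|+2)\,N_{\rm cert}(\mathcal F,\varepsilon).$$

**Proof** We may assume that $m=N_{\rm cert}(\mathcal F,\varepsilon)$ is finite. Take $\tau=\varepsilon+\delta/2$ and $Z(A)=|A|$, and perform rounds until no point is active. By Proposition 2.3, the evaluation set is then an $(\varepsilon+\delta)$-certificate.

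Let $A\neq\emptyset$ be the current active set. Apply Lemma 3.1 with $w$ uniform on $A$ and $\eta=\delta/4$. For $s\in\mathcal F(f,E)$, write $A'=A(s,E\cup B)$. The quantity $\tau-\lambda(\mathbf x;s,B)$ is negative on $A'$, and it is at most $\tau+\Delta\le2\Delta$ on $A\setminus A'$. Therefore

$$\frac\delta4\le\mathbb E\sum_{\mathbf x}w_{\mathbf x}\big(\tau-\lambda(\mathbf x;s,B)\big)\le2\Delta\,\mathbb E\left(1-\frac{|A'|}{|A|}\right).$$

Lemma 3.2, with $a=1$, $\Lambda=|G|$ and $\gamma=\delta/(8\Delta)$, completes the proof. ∎

## 4 The minimax strategy on a box

In this section and the next, $\Omega=[0,1]^n$, and distances and Lipschitz constants refer to the maximum norm $\|\cdot\|$.

**THEOREM 4.1** *Let $\mathcal F$ be a compact convex set of $c$-Lipschitz functions on $[0,1]^n$. Let $\varepsilon\ge0$ and $0<\delta\le c$. If $N_{\rm cert}(\mathcal F,\varepsilon)\le m$, then*

$$N_{\rm ran}(\mathcal F,\varepsilon+\delta)\le84\left(\frac{nmc}{\delta}\right)^{n/(n+1)}.$$

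Two observations improve on Theorem 3.3. First, a point whose local loss is far below the threshold certifies a whole neighbourhood, and the size function should reward this. Second, direct sampling of the active region limits how far below the threshold the local loss can fall.

Fix an integer $k\ge1$ and put $h_j=2^{-j}/k$. The *cubes of level $j$* are those of the regular partition of $\Omega$ with side $h_j$. Each has $2^n$ children of level $j+1$. Let $L$ be the least $j\ge0$ with $ch_j\le\delta$, and let $G$ be the set of centers of the cubes of level $L$. For $A\subseteq G$, define recursively

$$z_Q(A)=\begin{cases}|A\cap Q|,&Q\text{ of level }L,\\[2pt] \sum_{P\text{ child of }Q}\sqrt{z_P(A)},&Q\text{ of level below }L,\end{cases}\qquad Z_j(A)=\sum_{Q\text{ of level }j}z_Q(A).$$

By induction, $z_Q(A)=0$ if $Q$ misses $A$, and $1\le z_Q(A)\le4^n$ otherwise. Let $\nu_j(A)$ be the number of cubes of level $j$ that meet $A$. It follows that

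$$\nu_{j+1}(A)\le Z_j(A)\le4^n\nu_j(A),\qquad 0\le j<L.\tag{4}$$

The nested square roots account for all scales at once, as in a chaining argument. The proof of the next lemma is given in Appendix A. We use the convention $\operatorname{dist}(\mathbf x,\emptyset)=\infty$.

**LEMMA 4.2** *For every non-empty $A\subseteq G$ and every $j\le L$, there is a probability vector $w$ on $A$ such that, for all $A'\subseteq A$,*

$$1-\frac{Z_j(A')}{Z_j(A)}\ge\sum_{\mathbf x\in A}w_{\mathbf x}\min\left\{1,\frac{\operatorname{dist}(\mathbf x,A')}{h_j}\right\}.$$

**Proof of Theorem 4.1** Put $Y=(nmc/\delta)^{1/(n+1)}\ge1$, $k=\lfloor Y\rfloor$ and $\tau=\varepsilon+\delta/2$. In the following algorithm, $A$ always denotes the current active set.

> **Algorithm 1** Find an $(\varepsilon+\delta)$-certificate
>
> **for** $j=0,\dots,L$ **do**
>
> 1. Evaluate $f$ at the center of every cube of level $j$ that meets $A$.
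> 2. If $j<L$, perform mixed minimax rounds with batch size $m$ and size function $Z_j$ as long as $Z_j(A)>2^{-j-1}k^n$.
>
> **Return** the evaluation set.

At level $L$ all active points are evaluated, and they thereby become inactive. The local loss is then at most $\tau$ on $G$, and hence at most $\tau+ch_L/2\le\varepsilon+\delta$ on $\Omega$. So the output is a certificate.

By (4) and the stopping rule in Step 2, we have $\nu_j(A)\le2^{-j}k^n$ when level $j$ begins. Step 1 therefore uses at most $2k^n$ evaluations in total.

Consider a round at level $j<L$, with evaluation set $E$ and active set $A\ne\emptyset$. Put $b=\max_Ef$, and let $s\in\mathcal F(f,E)$. Every $\mathbf x\in A$ is within distance $h_j/2$ of an evaluated point, so

$$\tau<\lambda(\mathbf x;f,E)\le ch_j/2.$$

Consequently the local loss is at most $ch_j/2$ at the inactive points of $G$ as well, and at most $ch_j$ on $\Omega$. This gives $\max_\Omega s\le b+ch_j$.

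Moreover, two members of $\mathcal F(f,E)$ differ by at most $ch_j$ at any $\mathbf x\in A$. Since $\mathbf x$ is active, $s(\mathbf x)>b+\tau-ch_j$. By item 2 of Proposition 2.3, every batch $B$ satisfies

$$\tau-\lambda(\mathbf x;s,B)\le2ch_j,\qquad\mathbf x\in A.\tag{5}$$

Let $A'=A(s,E\cup B)\subseteq A$. By item 1, $\lambda(\cdot\,;s,B)>\tau$ on $A'$. By item 3, it follows that

$$\tau-\lambda(\mathbf x;s,B)\le c\operatorname{dist}(\mathbf x,A').\tag{6}$$

Take $w$ from Lemma 4.2. Together with (5) and (6), that lemma yields

$$\sum_{\mathbf x}w_{\mathbf x}\big(\tau-\lambda(\mathbf x;s,B)\big)\le2ch_j\left(1-\frac{Z_j(A')}{Z_j(A)}\right).$$

Now draw $B$ from the distribution of Lemma 3.1 with $\eta=\delta/10$. The left-hand side has expectation at least $2\delta/5$. Hence, for every $s\in\mathcal F(f,E)$,

$$\mathbb E\,Z_j(A')\le\left(1-\frac{\delta}{5ch_j}\right)Z_j(A).$$

This is the bound required of a solution of (3).

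By (4), Step 2 starts with $Z_j(A)\le4^n2^{-j}k^n$. Lemma 3.2 applies with $a=2^{-j-1}k^n$ and $\Lambda=2\cdot4^n$. Since $\ln\Lambda+2\le4.1n$, the expected number of rounds at level $j$ is at most $20.5\,nch_j/\delta$. Using $\sum_jh_j\le2/k$ and $Y/2\le k\le Y$, we find that the expected number of evaluations is at most

$$2k^n+\frac{41\,nmc}{k\delta}\le2Y^n+82Y^n=84Y^n.\qquad∎$$

### 4.1 Consequences

Taking $\delta=\varepsilon$ gives a characterization of tractability.

**COROLLARY 4.3** *For each $n$, let $\mathcal F_n$ be a compact convex set of $c_n$-Lipschitz functions on $[0,1]^n$, where $c_n$ is polynomially bounded. Then $N_{\rm ran}(\mathcal F_n,\varepsilon)$ is bounded by a polynomial in $n$ and $1/\varepsilon$ if and only if $N_{\rm cert}(\mathcal F_n,\varepsilon)$ is.*

The theorem also turns qualitative optimality conditions into quantitative bounds.

**COROLLARY 4.4** *Let $p\ge1$, and let $\mathcal F$ be a convex set of $c$-Lipschitz functions that is compact in $C^p([0,1]^n)$. Suppose that whenever $\mathbf y$ maximizes $s\in\mathcal F$, it also maximizes every member of $\mathcal F$ with the same Taylor polynomial of degree $p$ at $\mathbf y$. Then, for $0<\delta\le c$,*

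$$N_{\rm ran}(\mathcal F,\delta)\le168\,\frac{nc}{\delta}\binom{n+p}{p}.$$

**Proof** Let $\mathbf y$ maximize $s$. After reflecting coordinates, we may assume that $\mathbf y\in[0,1/2]^n$. Let $I$ be the set of multi-indices of order at most $p$. It has $\binom{n+p}p$ elements and is unisolvent for polynomials of degree at most $p$. By Theorem 4.1, it suffices to show that $\mathbf y+tI$ is a $\delta/2$-certificate for some $0<t\le1/(2p)$.

Suppose not. Then for each such $t$ there is an $s_t\in\mathcal F$ that equals $s$ on $\mathbf y+tI$ and has $\max s_t>s_t(\mathbf y)+\delta/2$. The derivatives of order $p$ are equicontinuous on $\mathcal F$. Hence the Taylor polynomial of $s_t-s$ at $\mathbf y$ is $o(t^p)$ on $\mathbf y+tI$ as $t\to0$. By unisolvence, its coefficients of order $i\le p$ are $o(t^{p-i})$.

A limit point $s'$ of $(s_t)$ in $C^p$ thus has the same Taylor polynomial as $s$ at $\mathbf y$. But $\max s'\ge s'(\mathbf y)+\delta/2$, which is a contradiction. ∎

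The hypothesis holds with $p=2$ if, for each member of $\mathcal F$, all points satisfying the first- and second-order necessary conditions are global maximizers. Saddle points are allowed, and no quantitative curvature assumption is made.

## 5 Optimality of the bound

One construction shows both that Theorem 4.1 is sharp and that it requires randomization. A peak is hidden at one of many sites. Small auxiliary bumps permit a binary search for it, but the informative bumps are themselves hidden.

### 5.1 A family of function sets

Let $k,q,M,K,\ell$ be positive integers with $qM\le k^n$ and $\ell\le K$. Put $\rho=1/(4k)$ and $\theta=\ell/(2K)$, and write $[M]=\{1,\dots,M\}$. The *tent* with center $\mathbf z$ and radius $t$ is the function $c\max\{0,t-\|\mathbf x-\mathbf z\|\}$. By its support we mean the set on which it is positive.

We use the following tents, all with disjoint supports:

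- a tent $\psi_0$ of radius $\rho$ at the origin;
- *sites* $\psi_{g,i}$, for $g\in[q]$ and $i\in[M]$, of radius $\rho$, at distinct centers of the $k^n$ cubes of side $1/k$;
- *pointers* $\chi_{g,j,\sigma,r}$, for $g\in[q]$, $j\in[M-1]$, $\sigma\in\{-,+\}$ and $r\in[K]$, of a sufficiently small radius, at most $\rho/2$, supported in $[1-\rho,1]^n$.

We call $g$ the *group* and $r$ the *label*. Let $S_j^-=\{1,\dots,j\}$ and $S_j^+=\{j+1,\dots,M\}$. The set $\mathcal F$ consists of all functions

$$s=(1-\theta)\psi_0+\sum a_{g,i}\psi_{g,i}+\sum v_{g,j,\sigma,r}\chi_{g,j,\sigma,r}$$

for which there are probability distributions $p_1,\dots,p_q$ on $[M]$ with

$$0\le a_{g,i}\le p_g(i),\qquad0\le v_{g,j,\sigma,r}\le p_g(S_j^\sigma),\qquad\sum_{r=1}^Kv_{g,j,\sigma,r}=\ell\,p_g(S_j^\sigma).\tag{7}$$

This is a convex polytope of $c$-Lipschitz functions. Outside the sites, every member is bounded by its value $(1-\theta)c\rho$ at the origin.

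The set is of the form considered in [11]. Indeed, give its linear span the norm with unit ball $\operatorname{conv}(\mathcal F\cup-\mathcal F)$. Then $\mathcal F$ is the part of this ball that takes the value $(1-\theta)c\rho$ at the origin.

**LEMMA 5.1** $N_{\rm cert}(\mathcal F,0)\le3q+1$.

**Proof** Let $s\in\mathcal F$. For each group $g$, choose a median $i$ of $p_g$, so that $p_g(\{1,\dots,i\})\ge1/2$ and $p_g(\{i,\dots,M\})\ge1/2$. If $i<M$, then (7) gives a label $r$ with $v_{g,i,-,r}\ge\theta$. If $i>1$, it gives a label $r'$ with $v_{g,i-1,+,r'}\ge\theta$. Let $E$ consist of the origin and, for each group, the centers of these pointers and of $\psi_{g,i}$.

Let $s'\in\mathcal F(s,E)$ have parameters $a'$ and $p'$. If $i<M$, then $p_g'(S_i^-)\ge\theta$, and so $a'_{g,i'}\le1-\theta$ for all $i'>i$. The other pointer gives the same bound for $i'<i$. Hence $s'$ attains its maximum on $E$. ∎

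The lower bounds use the following members of $\mathcal F$. Choose an index $I_g\in[M]$ for each group, and a set $R_{g,j}\subseteq[K]$ of $\ell$ labels for each pair $(g,j)$. Let $p_g$ be the point mass at $I_g$. Put $v_{g,j,\sigma,r}=1$ if $I_g\in S_j^\sigma$ and $r\in R_{g,j}$, and let all other pointer coefficients vanish. Let $f_0$ be the resulting function with all $a_{g,i}=0$, and put

$$f_g=f_0+\psi_{g,I_g},\qquad g\in[q].$$

A strategy *visits* a tent when it evaluates a point in its support. If $\delta<\theta c\rho$, then every $\delta$-optimal point of $f_g$ lies in the support of $\psi_{g,I_g}$. The runs of a strategy on $f_g$ and on $f_0$ coincide until that site is visited.

### 5.2 Randomized strategies

**THEOREM 5.2** *Let $m\ge4$ be an integer, and suppose that $48nm\le(c/(48\delta))^n$. There is a compact convex set $\mathcal F$ of $c$-Lipschitz functions on $[0,1]^n$ with $N_{\rm cert}(\mathcal F,0)\le m$ and*

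$$N_{\rm ran}(\mathcal F,\delta)\ge\frac1{40000}\left(\frac{nmc}{\delta}\right)^{n/(n+1)}.$$

Some upper restriction on $m$ is necessary, since a grid of $\lceil c/(2\delta)\rceil^n$ points is always a $\delta$-certificate.

**Proof** Put $Y=(nmc/\delta)^{1/(n+1)}$. The hypothesis gives $1\le Y\le c/(48\delta)$. Choose

$$k=\lceil2Y\rceil,\quad q=\left\lfloor\frac{m-1}3\right\rfloor,\quad K=\left\lfloor\frac c{16k\delta}\right\rfloor,\quad M=2^nKn,\quad\ell=1.$$

Then $k\le3Y$, $m/6\le q\le m/3$ and $K\ge\max\{1,c/(32k\delta)\}$. Hence

$$Y^n/576\le qKn\le Y^n/96.\tag{8}$$

In particular $qM\le k^n$. Also $\theta c\rho=c/(8kK)>\delta$, and Lemma 5.1 gives $N_{\rm cert}(\mathcal F,0)\le m$.

Following Yao's principle [20], we fix a deterministic strategy and choose the function at random. Write $R_{g,j}=\{r_{g,j}\}$, and let all $I_g$ and $r_{g,j}$ be independent and uniformly distributed. Consider the first $N=\lfloor qKn/32\rfloor$ evaluations on $f_0$.

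For a triple $(g,j,r)$, call the first visit to either of the pointers $\chi_{g,j,\pm,r}$ a *trial*. The trial is a *hit* if $r=r_{g,j}$. There is at most one hit for each pair $(g,j)$. Thus at most $2N/K$ hits are preceded by more than $K/2$ trials for the same pair.

The indices $I_g$ and the outcomes of the earlier trials determine the run so far. Conditionally on them, a trial that is preceded by at most $K/2$ trials for its pair is a hit with probability at most $2/K$. The expected total number of hits is therefore at most $4N/K$.

Let $H_g$ be the number of hits in group $g$, and let $V_g$ be the number of visits to sites of group $g$. Markov's inequality gives

$$\frac1q\sum_g\mathbb P(H_g>n)\le\frac{4N}{qKn}\le\frac18,\qquad\frac1q\sum_g\mathbb P\left(V_g>\frac{Kn}4\right)\le\frac{4N}{qKn}\le\frac18.\tag{9}$$

Now fix $g$, all the labels, and all $I_{g'}$ with $g'\ne g$. The function $f_0$ depends on $I_g$ only at the pointers $\chi_{g,j,\pm,r_{g,j}}$, and there only through whether $I_g\le j$. As $I_g$ varies, the runs thus form a binary tree that branches only at hits in group $g$.

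At most $2^n$ different runs have $H_g\le n$. Those that also have $V_g\le Kn/4$ visit, altogether, at most $2^nKn/4=M/4$ sites of the group. Hence

$$\mathbb P\left(\psi_{g,I_g}\text{ is visited},\ H_g\le n,\ V_g\le Kn/4\right)\le\frac14.\tag{10}$$

Finally, choose $g$ uniformly and independently, and run the strategy on $f_g$. By (9) and (10), with probability at least $1/2$ none of the first $N$ points is $\delta$-optimal. By (8), the expected cost is at least

$$\frac{N+1}2\ge\frac{qKn}{64}\ge\frac{Y^n}{36864}.$$

Averaging over the seed extends this bound to randomized strategies. ∎

Convexity cannot be dropped from Theorem 4.1. The non-convex set consisting of $k^n$ single sites has certificates of one point, while finding the peak takes at least $k^n/2$ evaluations on average.

### 5.3 Deterministic strategies

**THEOREM 5.3** *Let $k\ge2$ be an integer and let $0<\delta<c/(16k)$. There is a compact convex set $\mathcal F$ of $c$-Lipschitz functions on $[0,1]^n$ with $N_{\rm cert}(\mathcal F,0)\le4$ and $N_{\rm det}(\mathcal F,\delta)\ge k^n$.*

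**Proof** Take $q=1$, $M=\ell=k^n$ and $K=2M$. Then $\theta=1/4$ and $\theta c\rho=c/(16k)>\delta$. Lemma 5.1 gives the bound on the certificates.

Answer the first $M-1$ evaluations of a deterministic strategy with the values of $\frac34\psi_0$. Choose $I_1$ to be the index of an unvisited site. For each $j$, choose $R_{1,j}$ to consist of $M$ labels $r$ for which neither of $\chi_{1,j,\pm,r}$ has been visited. The function $f_1\in\mathcal F$ gives exactly these answers, and none of the evaluated points is $\delta$-optimal for it. ∎

For $k=2$ and $\delta=c/40$, this set has $N_{\rm det}\ge2^n$, whereas $N_{\rm ran}=O(n)$ by Theorem 4.1. The lower bound applies in particular to the maximum gain strategy and to the minimax strategy of [11], with any deterministic choice of reference sets and of tie-breaking.

## 6 Certificates that depend on the maximizer only

In Section 5, functions with the same maximizer need different certificates. Many optimality conditions are simpler, in that a point is tested by inspecting a fixed neighbourhood of it. On a finite domain this removes both the need for randomization and the factor $1/\delta$. In this section $\mathcal F$ need not be closed or bounded.

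**THEOREM 6.1** *Let $\Omega$ be finite and let $\mathcal F\subseteq\mathbb R^\Omega$ be non-empty and convex. Suppose that each $\mathbf y\in\Omega$ belongs to a set $E_{\mathbf y}$ of at most $m$ points which is a $0$-certificate for every $s\in\mathcal F$ that is maximized at $\mathbf y$. Then*

$$N_{\rm det}(\mathcal F,0)\le(m+1)\big((m+1)\ln|\Omega|+1\big).$$

The hypothesis says that if $\mathbf y$ maximizes $s$, then it maximizes every member of $\mathcal F(s,E_{\mathbf y})$. Let $V$ be the linear span of $\mathcal F-\mathcal F$, and put

$$H_{\mathbf y}=\{h\in V:h=0\text{ on }E_{\mathbf y}\},\qquad D_{\mathbf y}=\{\mathbf z\in\Omega:h(\mathbf z)=0\text{ for all }h\in H_{\mathbf y}\}.$$

The values of $f$ on $E_{\mathbf y}$ determine its values on $D_{\mathbf y}\supseteq E_{\mathbf y}$. The next lemma combines the tests at several maximizers. We write $\operatorname{ri}\mathcal F$ for the relative interior of $\mathcal F$.

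**LEMMA 6.2** *Under the hypothesis of Theorem 6.1, let $s\in\operatorname{ri}\mathcal F$, let $S$ be a non-empty set of maximizers of $s$, and put $H=\sum_{\mathbf y\in S}H_{\mathbf y}$. Then every $h\in H$ vanishes on $S$. Moreover, if $s'\in\operatorname{ri}\mathcal F$ and $s'-s\in H$, then all points of $S$ maximize $s'$.*

**Proof** Let $\mathbf y,\mathbf z\in S$ and $h\in H_{\mathbf y}$. For small $t>0$, the functions $s\pm th$ belong to $\mathcal F(s,E_{\mathbf y})$ and are thus maximized at $\mathbf y$. Hence $s(\mathbf z)\pm th(\mathbf z)\le s(\mathbf y)=s(\mathbf z)$, which gives $h(\mathbf z)=0$.

Write $s'-s=\sum_{\mathbf y\in S}h_{\mathbf y}$ with $h_{\mathbf y}\in H_{\mathbf y}$. Pass from $s$ to $s'$ by adding the functions $h_{\mathbf y}/N$ cyclically, $N$ times each. The segment from $s$ to $s'$ is a compact subset of $\operatorname{ri}\mathcal F$, so all intermediate functions lie in $\mathcal F$ when $N$ is large.

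When $h_{\mathbf y}/N$ is added, $\mathbf y$ remains a maximizer by hypothesis, and the values on $S$ do not change. By induction, all points of $S$ remain maximizers. ∎

The existence of a good test point is proved by a fixed-point argument. Arguments of this kind are used for majority equilibria in [8], for geodesically convex functions in [17], and for contractions in [5].

**Proof of Theorem 6.1** Say that $\mathbf x$ *survives* the pair $(\mathbf y,s)$ if some $s'\in\mathcal F(s,E_{\mathbf y})$ has $s'(\mathbf x)>\max_{D_{\mathbf y}}s$. We claim that for every non-empty $A\subseteq\Omega$ there is a point $\mathbf y$ such that, for all $s\in\mathcal F$, at most $m|A|/(m+1)$ points of $A$ survive $(\mathbf y,s)$.

The claim implies the theorem. Start with $A=\Omega$. In each round, evaluate $f$ on $E_{\mathbf y}$ and then at a point that maximizes $f$ over $D_{\mathbf y}$, and keep only the survivors in $A$. Each discarded point has local loss at most zero. A round uses at most $m+1$ evaluations, and $A$ is empty after at most $\lfloor(m+1)\ln|\Omega|\rfloor+1$ rounds.

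Suppose that the claim fails. For each $\mathbf y$ there are then a function $s_{\mathbf y}\in\mathcal F$, a set $A_{\mathbf y}\subseteq A$ with $|A\setminus A_{\mathbf y}|<|A|/(m+1)$, and functions $s_{\mathbf y,\mathbf x}\in\mathcal F(s_{\mathbf y},E_{\mathbf y})$ such that

$$s_{\mathbf y,\mathbf x}(\mathbf x)>\max_{D_{\mathbf y}}s_{\mathbf y},\qquad\mathbf x\in A_{\mathbf y}.\tag{11}$$

Fix $u_0\in\operatorname{ri}\mathcal F$, and replace each of these finitely many functions $u$ by $(1-t)u+tu_0$. For small $t>0$ all the stated properties are preserved. We may therefore assume that the functions lie in $\operatorname{ri}\mathcal F$.

Consider the finite symmetric two-player game in which the action $\mathbf z$, played against $\mathbf y$, earns $s_{\mathbf y}(\mathbf z)$. Every finite symmetric game has a symmetric mixed equilibrium [14]. Thus there is a probability vector $\pi$ on $\Omega$ whose support $S$ consists of maximizers of

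$$s=\sum_{\mathbf y}\pi_{\mathbf y}s_{\mathbf y}\in\operatorname{ri}\mathcal F.$$

Let $H$ be as in Lemma 6.2. Since $\dim(V/H)\le m$, Carathéodory's theorem gives points $\mathbf y_0,\dots,\mathbf y_m\in S$, not necessarily distinct, and convex weights $\alpha_i$ with $\sum_i\alpha_is_{\mathbf y_i}-s\in H$. The $m+1$ sets $A_{\mathbf y_i}$ have a common point $\mathbf x$. Put

$$s'=\sum_{i=0}^m\alpha_is_{\mathbf y_i,\mathbf x}.$$

Then $s'\in\operatorname{ri}\mathcal F$ and $s'-s\in H$, so $\mathbf y_0$ maximizes $s'$ by Lemma 6.2.

The lemma also gives $\mathbf y_0\in D_{\mathbf y_i}$ for every $i$. By (11),

$$s_{\mathbf y_i,\mathbf x}(\mathbf x)>s_{\mathbf y_i}(\mathbf y_0)=s_{\mathbf y_i,\mathbf x}(\mathbf y_0).$$

Averaging over $i$ gives $s'(\mathbf x)>s'(\mathbf y_0)$, which is a contradiction. ∎

Call a function on the vertices of a graph *unimodal* if every vertex that is at least as good as its neighbours is a global maximizer. Letting $E_{\mathbf y}$ consist of $\mathbf y$ and its neighbours gives the following.

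**COROLLARY 6.3** *On a graph with $M$ vertices and maximum degree $d$, every convex set of unimodal functions can be maximized exactly and deterministically with at most $(d+2)((d+2)\ln M+1)$ evaluations.*

On the cube $\{0,1\}^n$ this is $O(n^3)$ evaluations. By contrast, Aldous [1] proved that the non-convex set of all unimodal functions on the cube requires $2^{n/2-o(n)}$ evaluations, even with randomization.

## 7 Conclusions and outlook

For compact convex sets of Lipschitz functions on a box, the cost of guaranteed optimization is governed by the hardest single function to certify. A greedy minimax rule attains the bound (2), and in the range of Theorem 5.2 no strategy has a bound of smaller order in terms of $n$, $m$, $c$ and $\delta$. The rule must be allowed to randomize. Theorem 3.3 extends the principle to all compact convex function sets, including compact sections of balls in Sobolev and native spaces.

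The results count evaluations only. Problem (3) may be computationally hard, and it would be useful to identify function sets for which it can be solved efficiently. The comparison is between worst cases over the function set, and it gives no bound in terms of the certificate of an individual function. Finally, $N_{\rm cert}$ is a lower bound only for strategies that never err.

It remains open whether Theorem 6.1 has a counterpart for higher-order optimality tests on a box, which would replace the factor $1/\delta$ in Corollary 4.4 by a logarithm.

## A Appendix

**Proof of Lemma 4.2** For every cube $Q$ of level $i\le L$ that meets $A$, we construct a probability vector $w^Q$ on $A\cap Q$ such that, for all $A'\subseteq A$,

$$1-\frac{z_Q(A')}{z_Q(A)}\ge\sum_{\mathbf x}w^Q_{\mathbf x}\min\left\{1,\frac{\operatorname{dist}(\mathbf x,A')}{h_i}\right\}.\tag{12}$$

For $i=L$, take the point mass at the center of $Q$. If the center belongs to $A'$, both sides vanish. Otherwise the left-hand side equals one.

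For $i<L$, let $P$ range over the children of $Q$ that meet $A$, and put

$$\beta_P=\frac{\sqrt{z_P(A)}}{z_Q(A)},\qquad w^Q=\sum_P\beta_Pw^P,\qquad r_P=\frac{z_P(A')}{z_P(A)}\in[0,1].$$

The weights $\beta_P$ sum to one and do not depend on $A'$. The left-hand side of (12) equals $\sum_P\beta_P(1-\sqrt{r_P})$. It is therefore enough to prove that

$$1-\sqrt{r_P}\ge\sum_{\mathbf x}w^P_{\mathbf x}\min\left\{1,\frac{\operatorname{dist}(\mathbf x,A')}{h_i}\right\}.$$

If $P$ misses $A'$, then $r_P=0$ and the inequality holds. Otherwise $\operatorname{dist}(\mathbf x,A')\le h_{i+1}$ for all $\mathbf x\in P$, and the induction hypothesis gives

$$1-\sqrt{r_P}\ge\frac{1-r_P}2\ge\sum_{\mathbf x}w_{\mathbf x}^P\frac{\operatorname{dist}(\mathbf x,A')}{2h_{i+1}}.$$

Since $2h_{i+1}=h_i$, this proves (12). The lemma follows by averaging (12) over the cubes of level $j$ that meet $A$, with the weights $z_Q(A)/Z_j(A)$. ∎

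## References

[1] D. ALDOUS, *Minimization algorithms and random walk on the d-cube*, Annals of Probability, 11 (1983), pp. 403–413.

[2] K. AMIN, M. KEARNS, AND U. SYED, *Bandits, query learning, and the haystack dimension*, in Proceedings of the 24th Conference on Learning Theory, 2011.

[3] F. BACHOC, T. CESARI, AND S. GERCHINOVITZ, *Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates*, in Advances in Neural Information Processing Systems 34, 2021.

[4] H. BUHRMAN AND R. DE WOLF, *Complexity measures and decision tree complexity: a survey*, Theoretical Computer Science, 288 (2002), pp. 21–43.

[5] X. CHEN, Y. LI, AND M. YANNAKAKIS, *Computing a fixed point of contraction maps in polynomial queries*, in Proceedings of the 56th ACM Symposium on Theory of Computing, 2024.

[6] K. FAN, *Minimax theorems*, Proceedings of the National Academy of Sciences of the USA, 39 (1953), pp. 42–47.

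[7] D. J. FOSTER, S. M. KAKADE, J. QIAN, AND A. RAKHLIN, *The statistical complexity of interactive decision making*, arXiv:2112.13487, 2021.

[8] J. GREENBERG, *Consistent majority rules over compact sets of alternatives*, Econometrica, 47 (1979), pp. 627–636.

[9] P. HANSEN, B. JAUMARD, AND S.-H. LU, *On the number of iterations of Piyavskii's global optimization algorithm*, Mathematics of Operations Research, 16 (1991), pp. 334–350.

[10] T. HEGEDŰS, *Generalized teaching dimensions and the query complexity of learning*, in Proceedings of the 8th Conference on Computational Learning Theory, 1995.

[11] S. JAKOBSSON, P. LINDROTH, AND A.-B. STRÖMBERG, *A minimax strategy for global optimization*, Preprint 2011:16, Chalmers University of Technology and University of Gothenburg, 2011.

[12] D. KRIEG, *Randomized versus deterministic optimization for convex and symmetric input classes*, arXiv:2611.37642, 2026.

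[13] D. KRIEG, E. NOVAK, AND M. ULLRICH, *On the power of adaption and randomization*, arXiv:2406.07108, 2024.

[14] J. NASH, *Non-cooperative games*, Annals of Mathematics, 54 (1951), pp. 286–295.

[15] E. NOVAK, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, vol. 1349 of Lecture Notes in Mathematics, Springer, Berlin, 1988.

[16] E. NOVAK, *Optimal recovery and n-widths for convex classes of functions*, Journal of Approximation Theory, 80 (1995), pp. 390–408.

[17] A. RUSCIANO, *A Riemannian corollary of Helly's theorem*, arXiv:1804.10738, 2018.

[18] A. G. SUKHAREV, *Minimax Models in the Theory of Numerical Methods*, Kluwer, Dordrecht, 1992.

[19] G. W. WASILKOWSKI, *Some nonlinear problems are as easy as the approximation problem*, Computers & Mathematics with Applications, 10 (1984), pp. 351–363.

[20] A. C. YAO, *Probabilistic computations: toward a unified measure of complexity*, in Proceedings of the 18th Symposium on Foundations of Computer Science, 1977, pp. 222–227.

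[21] R. ZHAO, *The instance-dependent price of certified Lipschitz optimization*, arXiv:2612.00986, 2026.
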